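# The Cost of Adversarial Training for Multiple Perturbations with Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training against a union of $k$ perturbation types runs $k$ attacks in every step. Tramèr and Boneh asked whether this linear overhead can be avoided. We answer their question for two standard classes of non-convex losses. Our model is worst-case and dimension-free. It counts the calls to exact attacks needed to reach an approximate stationary point of the robust loss on $n$ training examples.

For Lipschitz losses, the usual abstraction of ReLU networks, the overhead is unavoidable. For small $\varepsilon$ and $\varepsilon\le\delta\le1$, finding a $(\delta,\varepsilon)$-stationary point takes $\Theta(k\delta^{-1}\varepsilon^{-3})$ calls, even with one training example. For losses that are also smooth in the parameters, finding an $\varepsilon$-stationary point of the Moreau envelope takes

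$$\tilde\Theta\left(\varepsilon^{-4}+k\min\{n\varepsilon^{-8/3},\ \sqrt n\,\varepsilon^{-3},\ \varepsilon^{-4}\}\right)$$

calls, so savings are possible only when $n\ll\varepsilon^{-2}$. The lower bounds hold for randomized algorithms with bounded parameters and for every non-redundant family of perturbation sets, even if reusing old adversarial examples is free.

## 1 Introduction

A model trained against one kind of adversarial perturbation [17] usually remains vulnerable to others. Tramèr and Boneh [20] proposed a remedy, the "max" strategy: attack each training point with every perturbation type, and train on the most damaging result. With $k$ types, each step is $k$ times as expensive. They listed breaking this linear dependence as an open problem.

Much later work has pursued cheaper schemes. One can sample a single attack per step [16], alternate between two extreme norms [8], or let a bandit choose the attack [21]. Sampling is justified when the goal is the *average* loss over perturbation types. An adversary, however, picks the *worst* type separately for each input, and the worst type changes during training. We therefore ask:

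> *How many attacks must be run to train a non-convex model against a union of perturbation types?*

The answer is not obvious. Evaluating the robust loss requires all $k$ attacks, but a training algorithm need not evaluate it often. It could remember which attack worked on each example and recheck the others only occasionally. For the maximum of $k$ convex functions, this idea reduces the cost from $k\varepsilon^{-2}$ to $\tilde O(\varepsilon^{-2}+k\varepsilon^{-2/3})$ [3, 7].

We first show that **no such saving exists for general Lipschitz losses** (Theorem 1). The "max" strategy, with a known optimizer, is optimal up to a constant for every $n$ and $k$. On our hard instances it drives the robust loss below $1/20$, while any algorithm with a small constant fraction of its attack budget is likely to leave the loss at $1/2$ or more. The construction is inspired by the threshold filters that Tramèr and Boneh identified as the cause of gradient masking on MNIST. Our filters mask *parameter* gradients, and each adversarial example disables just one filter.

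We then determine what smoothness in the parameters can buy (Theorem 2). The table gives both results for normalized losses and small $\varepsilon$, omitting logarithms.

| Losses | Training set | "Max" strategy | Optimal number of attacks |
|---|---|---|---|
| Lipschitz, $\varepsilon\le\delta\le1$ | any $n\ge1$ | $k\delta^{-1}\varepsilon^{-3}$ | $k\delta^{-1}\varepsilon^{-3}$ |
| Smooth | $n\ge\varepsilon^{-2}$ | $k\varepsilon^{-4}$ | $k\varepsilon^{-4}$ |
| Smooth | $\varepsilon^{-2/3}\le n\le\varepsilon^{-2}$ | $k\varepsilon^{-4}$ | $\varepsilon^{-4}+k\sqrt n\,\varepsilon^{-3}$ |
| Smooth | $n\le\varepsilon^{-2/3}$ | $k\varepsilon^{-4}$ | $\varepsilon^{-4}+kn\varepsilon^{-8/3}$ |

A run of $\varepsilon^{-4}$ steps makes $\varepsilon^{-4}/n$ passes over the data. So even for smooth losses, worst-case savings begin only when the number of epochs exceeds the number of training points.

These are oracle bounds for exact attacks and high-dimensional, worst-case losses. They do not concern a particular architecture or dataset. All proofs are in the appendices.

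## 2 Limits to Efficient Multi-perturbation Training

For one perturbation type, adversarial training is an instance of non-smooth optimization. For Lipschitz functions, the rate $\delta^{-1}\varepsilon^{-3}$ is due to Zhang et al. [23]. Cutkosky et al. [9] attained it with stochastic gradients and proved it optimal in that setting. For smooth losses, the robust loss is weakly convex. The rate $\varepsilon^{-4}$ then follows from Davis and Drusvyatskiy [10] (see also [13]), and Li and Pan [15] prove a matching lower bound for weakly convex functions.

The closest work on the dependence on $k$ is that of Carmon et al. [7] and Asi et al. [3], who treat a single maximum of convex functions. Our contribution is the joint dependence on $k$, $n$ and the accuracy without convexity. Our theorems include the case $k=1$, for which we claim no priority.

### 2.1 Attack Complexity

Let $S_1,\dots,S_k$ be compact perturbation sets containing $0$. We assume they are *non-redundant*: each contains infinitely many points that lie in none of the others. For norm balls, this just says that no ball is covered by the rest.

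Let $L(\theta;x)$ be a continuous loss with parameters $\theta\in\mathbb R^D$, where labels are suppressed. For training inputs $x_1,\dots,x_n$, define

$$\ell_{ij}(\theta)=\max_{r\in S_j}L(\theta;x_i+r),\qquad F(\theta)=\frac1n\sum_{i=1}^n\max_{j\in[k]}\ell_{ij}(\theta).$$

We normalize so that $F(0)-\inf F\le1$. The loss is *Lipschitz* if each $L(\cdot;x)$ is $1$-Lipschitz in the Euclidean norm. It is *smooth* if, in addition, each $\nabla_\theta L(\cdot;x)$ is $1$-Lipschitz.

An *attack call* $(\theta,i,j)$ returns a maximizing input $\hat x\in x_i+S_j$, chosen by a fixed rule. It also returns all local information (the germ) of $\ell_{ij}$ and $L(\cdot;\hat x)$ at $\theta$. Our algorithms use only values and gradients.

To strengthen the lower bounds, we also allow *free evaluations*, which return the germ of $L$ at any pair $(\theta,x)$. These cover training on stored adversarial examples. Our upper bounds do not use them.

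Algorithms may be randomized. We require that the number of free evaluations, and the norms of all queried and returned parameters, have finite bounds independent of $D$. These bounds may be arbitrarily large. The *attack complexity* is the least number of calls with which an algorithm succeeds with probability $2/3$ on every instance, in every dimension $D$.

Throughout, $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$.

### 2.2 The Linear Overhead is Unavoidable for Lipschitz Losses

Following [12, 23], we call $\theta$ a *$(\delta,\varepsilon)$-stationary point* if some convex combination of Clarke subgradients of $F$, taken within distance $\delta$ of $\theta$, has norm at most $\varepsilon$.

**Theorem 1.** *Let $n,k\ge1$ and $\varepsilon\le\delta\le1$. For Lipschitz losses, the attack complexity of finding a $(\delta,\varepsilon)$-stationary point is $\Theta(k\delta^{-1}\varepsilon^{-3})$.*

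*Moreover, there is an absolute $c>0$ with the following property. For every algorithm making at most $ck\delta^{-1}\varepsilon^{-3}$ calls, there is a nonnegative Lipschitz loss, piecewise affine in $\theta$, such that:*

1. *every $(\delta,\varepsilon)$-stationary point has $F\le1/20$;*
2. *with probability at least $3/4$, the algorithm's output has $F\ge1/2$.*

The proof is in Appendix B. The hard loss has about $1/(\delta\varepsilon)$ stages. Each stage asks the model to increase a trimmed mean of about $\varepsilon^{-2}$ hidden coordinates.

The gradient of a mean would expose many coordinates at once. We replace the mean by a uniformly close function that has the same slope in the all-ones direction, yet locally depends on at most one undiscovered coordinate. A threshold filter then hides that coordinate from all but one attack. The three costs multiply: $1/(\delta\varepsilon)$ stages, $\varepsilon^{-2}$ coordinates per stage, and $k$ attacks per coordinate.

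### 2.3 Smoothness Helps Only on Small Training Sets

For smooth losses, $F+\frac12\|\cdot\|^2$ is convex. Define

$$\operatorname{prox}(\theta)=\arg\min_{\theta'}\ F(\theta')+\|\theta'-\theta\|^2 .$$

We call $\theta$ an *$\varepsilon$-stationary point* if $\|\theta-\operatorname{prox}(\theta)\|\le\varepsilon$. Up to a factor of two, this is the Moreau envelope criterion of [10].

**Theorem 2.** *Let $n,k\ge1$. For smooth losses, the attack complexity of finding an $\varepsilon$-stationary point is at least an absolute constant times*

$$\varepsilon^{-4}+k\min\{n\varepsilon^{-8/3},\ \sqrt n\,\varepsilon^{-3},\ \varepsilon^{-4}\},$$

*and at most this quantity times $\operatorname{polylog}(k/\varepsilon)$. For $n\ge\varepsilon^{-2}$, it is $\Theta(k\varepsilon^{-4})$.*

An $\varepsilon$-stationary point is $(\varepsilon,2\varepsilon)$-stationary, because $2(\theta-\operatorname{prox}\theta)\in\partial F(\operatorname{prox}\theta)$. The savings in Theorem 2 therefore come from smoothness and not from a weaker notion of success.

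The lower bound is proved in Appendix C. It uses long chains of linear constraints, each hidden in one attack on one example, as in the convex construction of [7]. We add a smooth non-convex term built from isotonic regression. This term reveals nothing about undiscovered coordinates, yet it rules out stationary points until the chains are largely explored.

## 3 A Near-Optimal Training Scheme for Smooth Losses

**Proximal steps.** At the current parameters $\bar\theta$, we approximately minimize $F+\|\cdot-\bar\theta\|^2$ over a ball of radius $\varepsilon$. After rescaling, this means minimizing $\frac1n\sum_i\max_jf_{ij}$ over the unit ball, where

$$f_{ij}(v)=\frac{\ell_{ij}(\bar\theta+\varepsilon v)+\varepsilon^2\|v\|^2}{3\varepsilon}.\tag{1}$$

Each $f_{ij}$ is convex. One attack gives its value and a subgradient $g_{ij}(v)$ of norm at most $1$. We write $f_i=(f_{i1},\dots,f_{ik})$, and $\Pi$ for the projection onto the unit ball.

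**Sampling and auditing.** Most steps run one attack, drawn from a distribution stored for the example. An occasional audit runs all attacks on one example and corrects for the staleness of these distributions.

> **Algorithm 1: One stage of sampling and auditing.**
>
> *Input:* snapshot $w$, iterate $z$, weight $\beta\le1/2$, temperature $\kappa$, and length $M$. Set $\tau=\kappa/(4\beta)$.
>
> 1. Run all attacks on all examples at $w$. Set $p_i=\operatorname{softmax}(f_i(w)/\kappa)$.
> 2. Repeat $n$ times:
>    - **Sample.** Set $v_1=z$. For $r=1,\dots,M$, draw $i$ uniformly and $j\sim p_i$, and set
>    $$g_r=g_{ij}(v_r),\qquad v_{r+1}=\Pi\Big(z-\tau\,\frac{\sum_{s\le r}s\,g_s}{\sum_{s\le r}s}\Big).$$
>    Choose $u=v_r$, for $r\in[M]$, with probability proportional to $r$.
>    - **Audit.** Draw a fresh uniform $i$ and run all $k$ attacks on it at $u$. Set $q=\operatorname{softmax}\big(((1-\beta)f_i(w)+\beta f_i(u))/\kappa\big)$.
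>    - **Correct.** Set $z\leftarrow\Pi\big(v_{M+1}-\tau\sum_j(q_j-p_{ij})g_{ij}(u)\big)$.
> 3. Set $w\leftarrow(1-\beta)w+\beta\bar u$, where $\bar u$ is the mean of the $n$ points $u$.

The scheme draws on softmax smoothing [19], gradient sliding [14] and accelerated variance reduction [1, 24]. It gives the term $k\sqrt n\,\varepsilon^{-3}$ in Theorem 2. For very small $n$, we solve (1) by ball acceleration [3, 6, 7] instead. Appendix D analyzes both methods.

## 4 Discussion and Open Problems

The two objectives of [20] have different worst-case costs. For the average over perturbation types, sampling $(i,j)$ uniformly gives an unbiased gradient, so the rates of [9, 10] hold with no dependence on $k$. For the union, the factor $k$ is necessary in both of our classes, unless the loss is smooth and $n\ll\varepsilon^{-2}$.

A guarantee for cheaper schemes must therefore use more structure or pursue another goal. Our instances hide adversarial examples in small regions of the input space, so regularity in the *input* might let attacks share work, as in [18]. We also optimize a single model, which leaves room for ensemble methods such as [11].

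Two quantitative questions remain open here: the range $\delta\ll\varepsilon$ in Theorem 1, and the logarithmic factors in Theorem 2.

## A Hiding Losses Inside Attacks

Both lower bounds use random rotations and a progress argument, in the style of [2, 4, 7, 22]. We construct random instances. Averaging then gives a fixed hard instance for each algorithm.

**Instances.** Let $(e_c)_{c\in\mathcal C}$ be a uniformly random orthonormal family in $\mathbb R^D$. For a scale $a>0$, set $u_c=\langle e_c,\theta\rangle/a$. An instance specifies a *clean loss* $L_0(\theta)$ and finitely many *triggered losses*. Each triggered loss is attached to an index $c$ and placed in some *slots* $(i,j)$, independently of the vectors $e_c$.

To realize the instance, choose the $x_i$ so far apart that their perturbation regions are disjoint. For each triggered loss and slot $(i,j)$, reserve a separate pool of $K$ points of $x_i+S_j$. These points differ from $x_i$ and lie in no other slot's set, which is possible by non-redundancy.

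Around each pool point put a continuous bump with values in $[0,1]$, equal to $1$ at that point. By compactness, the supports can be made disjoint from each other, from the clean inputs, and from the other slots' sets.

Whenever a triggered loss $L'$ is placed in a slot, pick a uniform point of its pool, called its *trigger*, and add $\operatorname{bump}(x)(L'(\theta)-L_0(\theta))$ to $L_0(\theta)$. Each resulting $L(\cdot;x)$ is a convex combination of $L_0$ and one triggered loss, so it inherits their regularity. Moreover,

$$\ell_{ij}=\max\big(\{L_0\}\cup\{L':L'\text{ is placed in }(i,j)\}\big).$$

An attack returns the first maximizer in a fixed list consisting of the clean input followed by the slot's triggers.

**Referees.** A referee keeps a growing set of *revealed* indices. Revealing $c$ discloses $e_c$, together with the slots and triggers of the losses attached to $c$. At each call, the referee decides what to reveal using only the call, the revealed data and the placement.

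Given a threshold $\xi$, call $\theta$ *quiet* if $|u_c|<\xi$ for every unrevealed $c$. The referee is *sound* if the following hold at every quiet $\theta$:

1. Near $\theta$, the clean loss and the revealed triggered losses are unchanged when all unrevealed $u_c$ are replaced by $0$ in their formulas.
2. After the referee's move on a call $(\theta,i,j)$, deleting the unrevealed triggered losses changes neither the returned input nor $\ell_{ij}$ near $\theta$.

In the *simulated run*, all queries are answered with these replacements and deletions.

**Lemma 3.** *Suppose the referee is sound and $D,K$ are large enough. With probability at least $0.99$, the real and simulated runs coincide and their output is quiet.*

*Proof.* Condition on the simulated history. Each unrevealed $e_c$ is uniform on the unit sphere orthogonal to the revealed vectors. If $R$ bounds the parameter norm, Chebyshev's inequality gives

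$$\Pr[|u_c|\ge\xi]\le\frac{R^2}{a^2\xi^2(D-|\mathcal C|)}$$

for the next query or the output. Unrevealed triggers remain uniform in their pools, so a free evaluation meets the support of one of their bumps with probability at most $1/K$.

The number of these events is bounded independently of $D$ and $K$, so a union bound applies. If none occurs, soundness shows by induction that the runs agree. ∎

Our referees reveal indices through *tests*, which compare the slot of a call with the placement of one index.

**Lemma 4.** *Suppose each call tests at most one index. Consider a collection of indices with this property: after fewer than $A/4$ failed tests of an index, its next test succeeds with conditional probability at most $4/A$. Then $Q$ calls produce at most $8Q/A$ successful tests in this collection, in expectation.*

*Proof.* At most $4Q/A$ indices undergo $A/4$ or more failed tests. All other successes have total expectation at most $4Q/A$. ∎

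## B Proof of Theorem 1 (Lipschitz losses)

**Upper bound.** We use the main result of [9]. Let $F$ be an average of $1$-Lipschitz functions with $F(0)-\inf F\le1$, and let $\delta,\varepsilon\le1$. Then $O(\delta^{-1}\varepsilon^{-3})$ gradients of uniformly sampled components yield a $(\delta,\varepsilon)$-stationary point with probability $2/3$. The method takes bounded steps and queries randomly perturbed points, where gradients exist almost surely.

Almost everywhere, the gradient of $\max_j\ell_{ij}$ equals that of a maximizing $\ell_{ij}$. Each component gradient therefore costs $k$ calls.

**Parameters for the lower bound.** Let $T$ be the largest multiple of $4$ with $T\le1/(100\varepsilon^2)$, and set

$$N=\left\lfloor\frac{\sqrt T}{30\delta}\right\rfloor,\qquad a=\frac1{11N},\qquad h=\frac1{4N},\qquad \xi=\frac h{13T}.$$

Since $\varepsilon\le\delta\le1$ and $\varepsilon$ is small, we have $4\le N\le T$ and $NT=\Omega(\delta^{-1}\varepsilon^{-3})$. The index set is $[N]\times[T]$. We write $u^b\in\mathbb R^T$ for block $b$.

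### B.1 A mean that exposes one coordinate at a time

Let $\mu(v)$ be the mean of the middle $T/2$ order statistics of $v\in\mathbb R^T$. It is nondecreasing in each coordinate and satisfies $\mu(v+s\mathbf1)=\mu(v)+s$. Since sorting is nonexpansive, $\mu$ is $\sqrt{2/T}$-Lipschitz. If at most $T/4$ entries lie outside $(-\xi,\xi)$, then $|\mu(v)|<\xi$.

Give coordinate $t$ its own grid $\Gamma_t=h(\mathbb Z+t/T)$. These grids partition $(h/T)\mathbb Z$. Let $\lfloor v\rfloor_\Gamma$ round each coordinate down to its grid, and define

$$\tilde\mu(v)=\max\{s:\ \mu(\lfloor v-s\mathbf1\rfloor_\Gamma)\ge h\}.$$

The admissible values of $s$ form a closed half-line. Rounding lowers each coordinate by at most $h$, so

$$\mu-2h\le\tilde\mu\le\mu-h.\tag{2}$$

The function $\tilde\mu$ is nondecreasing and satisfies $\tilde\mu(v+s\mathbf1)=\tilde\mu(v)+s$. Hence it is $1$-Lipschitz in $\ell_\infty$. At $s=\tilde\mu(v)$, some $v_t-s$ lies in $\Gamma_t$, since otherwise $s$ could be increased. Thus $\tilde\mu$ is piecewise affine, with finitely many pieces on bounded sets.

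**Lemma 5.** *Fix $v^\circ\in\mathbb R^T$. On the cube $\|v-v^\circ\|_\infty\le3\xi$, the function $\tilde\mu$ depends on at most one of the coordinates $t$ with $v^\circ_t=0$.*

*Proof.* Let $s^\circ=\tilde\mu(v^\circ)$. On the cube, the maximum defining $\tilde\mu$ can be restricted to $|s-s^\circ|\le3\xi$. If $v_t^\circ=0$, then $v_t-s$ lies in $[-s^\circ-6\xi,-s^\circ+6\xi]$. This interval has length $12\xi<h/T$, so it meets at most one grid. For every other such $t$, the rounded value of $v_t-s$ is constant. ∎

If the exceptional coordinate exists, we call it *critical* for $v^\circ$.

### B.2 The hard loss

Define a continuous threshold filter $\phi$ as follows. It equals $\xi$ on $[-\xi,\xi]$, is the identity outside $(-2\xi,\xi)$, and is affine on $[-2\xi,-\xi]$. It is $3$-Lipschitz, maps $[-2\xi,2\xi]$ into itself, and satisfies $s\le\phi(s)\le s+2\xi$.

For vectors $u\le\bar u\le u+2\xi\mathbf1$, put $z_0=52$ and

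$$z_b=\mu(u^b),\qquad \omega_b=\operatorname{clip}_{[0,1]}\Big(\max_{b'\ge b}z_{b'}-1\Big),\qquad \hat z_b=\max\{\tilde\mu(\bar u^b),\ z_b-2h(1-\omega_b)\}.$$

By (2), both $\tilde\mu(\bar u^b)$ and $\hat z_b$ lie in $[z_b-2h,z_b]$. In particular, $\hat z_b=z_b$ when $\omega_b=1$, and $\hat z_b=\tilde\mu(\bar u^b)$ when $\omega_b=0$. Define

$$\Lambda(u,\bar u)=\sum_{b=1}^N\Big[99-\big(\min\{z_{b-1},52\}+\min\{\hat z_b,52\}-5\big)_++(-z_b-1)_+\Big].$$

Every summand is nonnegative and is nonincreasing in $u$ and $\bar u$. We call the subtracted positive part the *reward* of block $b$.

The clean loss filters every coordinate:

$$L_0=\tfrac a9\Lambda(u,\phi(u)).$$

The triggered loss $L_c$ is the same, except that coordinate $c$ is left unfiltered. Draw independent uniform types $j(c)\in[k]$, and place $L_c$ in slot $(i,j(c))$ for every $i$.

**Only one filtered block matters.** Let $b^*\le N+1$ be the smallest positive index such that $z_b<2$ for all $b\in[b^*,N]$. For $b<b^*$ we have $\omega_b=1$. For $b>b^*$ the reward is zero. Thus $\Lambda$ depends on $\bar u$ only through $\tilde\mu(\bar u^{b^*})$, and not at all if $b^*=N+1$.

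**The losses are Lipschitz.** Almost everywhere no $z_b$ equals $2$, so $b^*$ is locally constant. There, $\Lambda$ is $1$-Lipschitz in the single quantity $\tilde\mu(\bar u^{b^*})$, which is $3$-Lipschitz in $u$. It is also Lipschitz in each $z_b$ with constant $3+2hN\le4$. Its gradient in $u$ therefore has norm at most

$$3+4\sqrt N\sqrt{2/T}<9.$$

The losses are continuous and piecewise affine, so they are $1$-Lipschitz in $\theta$.

**The union of all attacks removes the filters.** We claim that

$$F=\tfrac a9\Lambda(u,u).\tag{3}$$

Monotonicity gives "$\le$", and equality is immediate if $b^*=N+1$. Otherwise, obtain $v^\circ$ from $u^{b^*}$ by zeroing the entries of magnitude at most $2\xi$. Filtering changes only these entries and keeps them in $[-2\xi,2\xi]$. By Lemma 5, unfiltering the critical coordinate attains equality. If there is no critical coordinate, $L_0$ attains it.

Since $a/9=1/(99N)$, we get $F\ge0$ and $F(0)\le1$.

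### B.3 Stationary points have small loss

Suppose some $z_b<50$ at $\theta$, and take the first such $b$. Within distance $\delta$ of $\theta$, every $z_{b'}$ changes by at most

$$(\delta/a)\sqrt{2/T}\le11\sqrt2/30<1.$$

So $z_{b-1}>49$ and $z_b<51$ on a slightly larger open ball.

Adding $s\mathbf1$ to $u^b$ raises $z_b$ by $s$, and raises $\hat z_b$ in (3) by at least $s$. Where $z_b>-2$, the reward of block $b$ is positive and grows at rate at least $1$. Where $z_b\le-2$, the term $(-z_b-1)_+$ falls at rate $1$. No other part of $\Lambda$ increases.

Consequently, every gradient of $F$ in this ball satisfies

$$\Big\langle\nabla F,\ T^{-1/2}\sum_te_{b,t}\Big\rangle\le-\frac1{9\sqrt T}<-\varepsilon.$$

The first inequality passes to Clarke subgradients and their convex combinations. Hence $\theta$ is not $(\delta,\varepsilon)$-stationary.

At a stationary point, then, all $z_b\ge50$. Each summand of $\Lambda$ is at most $4+2h\le4.5$, so $F<1/20$.

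### B.4 Small loss requires many attacks

The referee maintains a current block $b$. Earlier blocks are fully revealed, later blocks are unrevealed, and fewer than $T/4$ coordinates of block $b$ are revealed.

On a call $(\theta,i,j)$, it forms $v^\circ$ from $u^b$ by zeroing all unrevealed entries and all entries of magnitude at most $2\xi$. If $v^\circ$ has an unrevealed critical coordinate $t$, the referee tests it, revealing it exactly when $j(b,t)=j$. After $T/4$ successes, it reveals the whole block and moves on.

We check soundness. Near a quiet point, $|z_{b'}|<\xi$ for all $b'\ge b$. These values affect no $\omega$, and their terms $(-z_{b'}-1)_+$ vanish. All rewards after block $b$ vanish, and $\hat z_b=\tilde\mu(\bar u^b)$. Every filtered unrevealed entry equals $\xi$, which gives the first condition.

By Lemma 5, every unrevealed triggered loss equals $L_0$ near $\theta$, except possibly the critical one. That loss is revealed if it belongs to the queried slot. This gives the second condition.

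Lemma 4 applies with $A=k$. Completing more than $N/4$ blocks needs at least $NT/16$ successes. For $Q\le kNT/1000$, Markov's inequality bounds the probability of this by $0.128$.

By Lemma 3, with probability at least $3/4$ the output is quiet and the current block satisfies $b\le N/4+1$. All later summands of $\Lambda$ then equal $99$, so

$$F\ge\frac34-\frac1N\ge\frac12.$$

By Section B.3, this output is not stationary. ∎

## C Proof of Theorem 2 (Lower bound for smooth losses)

As in [5], we combine a convex chain with a non-convex term that drives progress along it. Set $\eta=1/40$, and let $T\ge20$ and $N$ be even integers, chosen below.

### C.1 A lemma on monotone profiles

Let $\mathcal Y=\{y\in\mathbb R^N:1\ge y_1\ge\dots\ge y_N\ge0\}$, and define

$$\Psi(u)=\max_{y\in\mathcal Y}\ \langle u-\eta\mathbf1,y\rangle-\frac\eta2\|y\|^2.$$

The function $\Psi$ is convex. Its gradient is the unique maximizer $y(u)$, which is $1/\eta$-Lipschitz in $u$.

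If $u_t<\eta$ for all $t>d$, zeroing the tail of $y$ is feasible and improves the objective. So $y_t(u)=0$ for $t>d$, and $\Psi$ does not depend on these coordinates in this region.

Extend every profile by $u_0=1$. Call $w\in[0,1]^N$ *gentle* if $w_{t-1}-w_t\le1/T$ for all $t\in[N]$. Define

$$G(u)=\max_{0\le s<t\le N,\ t-s\le T}\Big(u_s-u_t-\frac{t-s}T\Big)_+.$$

**Lemma 6.** *If $y=y(u)\ne\mathbf1$, there is a gentle $w$ such that*

$$5T\,G(u)+\tfrac12\|y-u\|^2-\tfrac12\|y-w\|^2\ge T/20.$$

*Proof.* Write $y$ as a convex combination of the steps $\mathbb 1[t\le b]$, for $0\le b\le N$. We obtain $w$ by replacing each step with a gentle ramp.

Suppose $G(u)\ge1/20$. The ramp $\operatorname{clip}_{[0,1]}(1+(b-t)/T)$ has squared distance at most $T/3$ from its step. By convexity, $\|y-w\|^2\le T/3$. The left side is then at least $T/4-T/6$.

Now suppose $G(u)<1/20$, and let $t^*$ be the first index with $y_{t^*}<1$. Increasing this coordinate is feasible, so optimality gives $u_{t^*}\le2\eta$. Hence

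$$u_{t^*-r}<\frac1{10}+\frac rT\qquad\text{for }1\le r\le\min\{T,t^*\}.$$

As $u_0=1$, this forces $t^*>0.9T$. Since $y_t=1$ before $t^*$,

$$\|y-u\|^2\ge\sum_{r\ge1}(0.9-r/T)_+^2\ge\frac T3(0.9-1/T)^3\ge\frac T5.$$

All steps used in $y$ have $b\ge t^*-1\ge T/2$. The centered ramps $\operatorname{clip}_{[0,1]}(\frac12+(b-t)/T)$ are therefore gentle. Each has squared distance at most $T/12+1/4\le T/10$ from its step. The left side is at least $\frac12(T/5-T/10)=T/20$. ∎

### C.2 Two hard instances

We use $m$ chains $u_1,\dots,u_m\in\mathbb R^N$, with $a=(mN)^{-1/2}$ and $\xi=1/(2T)\le\eta$. Let $H(\theta)$ equal $\|\theta\|^2/2$ for $\|\theta\|\le3$, and $3\|\theta\|-9/2$ otherwise. Put

$$V(\theta)=H(\theta)-a^2\sum_g\Psi(u_g),\qquad Y(\theta)=a\sum_{g,t}y_t(u_g)\,e_{g,t}.$$

Then $\nabla V=\nabla H-Y$ and $\|Y\|\le1$. As a difference of convex functions with smoothness $1$ and $1/\eta$, the function $V$ is $1/\eta$-smooth. Also $V(0)=0$ and $V\ge H-\|\theta\|\ge-1/2$.

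The clean loss is $\eta V$. The triggered losses attached to $(g,t)$ have the form

$$\eta(V+h_{g,s,t}),\qquad h_{g,s,t}=a\Big(u_{g,s}-u_{g,t}-\frac{t-s}T\Big),\qquad 0\le s<t.$$

All these losses are $1$-smooth, with gradient norm at most $\eta(4+\sqrt2)<1$.

For any placement, $F=\eta(V+P)$. Here $P$ is convex and nonnegative, and it vanishes when all chains are gentle. Since $P(0)\le1$, we have $F(0)-\inf F\le1$. Our two placements satisfy

$$P\ge\frac a{Bm}\sum_gG(u_g)\tag{4}$$

for a parameter $B$. In both, the referee reveals a prefix of chain $g$, of length $d_g$.

**Instance I: all losses in every slot.** Take $m=1$, and place every triggered loss in every slot. Then (4) holds with $B=1$.

The referee reveals one more coordinate at each call. Consider a quiet point, with $d$ coordinates revealed before the call. If $s>d$, then $h_{1,s,t}<0$. If $s\le d$ and $t>d+1$, then $h_{1,s,t}<h_{1,s,d+1}$. Together with the tail property of $\Psi$, this proves soundness. After at most $N/2$ calls, $d_1\le N/2$.

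**Instance II: hidden links.** Choose $\nu\le T$ with $m\nu\le n$. Give each chain $\nu$ prototype examples, and let $\lfloor n/(m\nu)\rfloor$ training examples copy each prototype. Each prototype thus has weight at least $1/(2m\nu)$. Leftover examples receive no triggers.

Use only the *links* $h_{g,t-1,t}$. Split each chain into consecutive runs of $\nu$ links, the last possibly shorter. Assign the links of each run to the chain's prototypes by an independent uniform permutation. Give each link an independent uniform attack type.

Any $T$ consecutive links meet at most $3T/\nu$ runs, so each prototype holds at most $3T/\nu$ of them. Since $h_{g,s,t}$ is the sum of the links between $s$ and $t$,

$$aG(u_g)\le\frac{3T}\nu\sum_{i\text{ a prototype of }g}\max\{0,\text{ links held by }i\}.$$

This gives (4) with $B=6T$.

A call on an example of chain $g$ tests link $d_g+1$, which is revealed if it lies in the queried slot. All later links are negative at quiet points, so the referee is sound.

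A link in position $r\in\{0,\dots,\nu-1\}$ of its run is uniform over $(\nu-r)k$ prototype–type pairs, less those excluded by failed tests. Lemma 4 therefore applies, with $A=\nu k$, to the links with $r\le\nu/2$. These form at least half of every prefix.

If more than half of the chains have $d_g>N/2$, then at least $mN/8$ such links are revealed. For $Q\le mN\nu k/1000$, this has probability at most $0.064$.

### C.3 Unfinished chains prevent stationarity

Set $E=2\lfloor\eta^2/(400\varepsilon^2)\rfloor$ and $N=TE$.

**Lemma 7.** *Suppose $25B^2Tm\le E$. If $\theta$ is quiet and at least $m/2$ chains have $d_g\le N/2$, then $\theta$ is not $\varepsilon$-stationary.*

*Proof.* Suppose that $\hat\theta=\operatorname{prox}(\theta)$ is within distance $\varepsilon$ of $\theta$, and write $\hat u_g$ for its chains. Optimality of $\hat\theta$ bounds every directional derivative:

$$F'(\hat\theta;v)\ge-2\varepsilon\|v\|.\tag{5}$$

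Consider a chain with $d_g\le N/2$ and $y(\hat u_g)=\mathbf1$. Lowering the last $N/2$ coordinates of $y$ together is feasible, so $\sum_{t>N/2}(\hat u_{g,t}-2\eta)\ge0$. On these coordinates $u_{g,t}<\eta$. By Cauchy–Schwarz, $\|\hat u_g-u_g\|^2\ge\eta^2N/2$.

If there were $m/4$ such chains, we would have $\|\hat\theta-\theta\|^2\ge\eta^2/8>\varepsilon^2$. Hence at least $m/4$ chains have $y(\hat u_g)\ne\mathbf1$.

Choose $w_g$ by Lemma 6 for every chain with $y(\hat u_g)\neq\mathbf 1$, and set $w_g=\mathbf1$ for the others. Define

$$W=a\sum_{g,t}w_{g,t}e_{g,t},\qquad v=W-\hat\theta,\qquad Y=Y(\hat\theta).$$

We have $\|W\|\le1$ and $P(W)=0$. Convexity of $P$ gives

$$F'(\hat\theta;v)/\eta\le\langle\nabla H(\hat\theta)-Y,v\rangle-P(\hat\theta).$$

If $\rho=\|\hat\theta\|\ge3$, the right side is at most $-3(\rho-1)+(\rho+1)\le-\|v\|/2$. This contradicts (5) for small $\varepsilon$.

Otherwise $\nabla H(\hat\theta)=\hat\theta$. The hypothesis gives $aBmT\le1/5$, so (4) yields $P(\hat\theta)\ge5a^2T\sum_gG(\hat u_g)$. Expanding the inner product and applying Lemma 6,

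$$\begin{aligned}
-F'(\hat\theta;v)/\eta&\ge\tfrac12\|v\|^2+\tfrac12\|Y-\hat\theta\|^2-\tfrac12\|Y-W\|^2+P(\hat\theta)\\
&\ge\tfrac12\|v\|^2+a^2\cdot\frac m4\cdot\frac T{20}\\
&=\tfrac12\|v\|^2+\frac1{80E}.
\end{aligned}$$

Thus $v\ne0$, and $-F'(\hat\theta;v)\ge\eta\|v\|/\sqrt{40E}\ge\sqrt5\,\varepsilon\|v\|$. This again contradicts (5). ∎

### C.4 Choosing the parameters

In Instance I, let $T$ be the largest even integer at most $E/25$. Lemmas 3 and 7 give the lower bound $N/2=\Omega(E^2)=\Omega(\varepsilon^{-4})$.

In Instance II, put $E'=E/900$ and $n'=\min\{n,\lfloor E'/400\rfloor\}$. Let $T$ be the largest even integer at most $\min\{E'^{1/3},\sqrt{E'/n'}\}$, so that $T\ge20$ for small $\varepsilon$. Set $\nu=\min\{n',T\}$ and $m=\lfloor n'/\nu\rfloor$. Then

$$m\nu\ge n'/2,\qquad T^3m\le\max\{T^3,T^2n'\}\le E'.$$

The hypothesis of Lemma 7 holds. Together with Lemma 3, it gives the lower bound

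$$\Omega(mN\nu k)=\Omega(kEn'T)=\Omega\big(kE\min\{nE^{1/3},\sqrt{nE},E\}\big).$$

Since $E=\Theta(\varepsilon^{-2})$, taking the larger of the two bounds proves the claim. ∎

## D Proof of Theorem 2 (Upper bound for smooth losses)

For $n\ge\varepsilon^{-2}$ we use [10]. It states that if $F+\frac12\|\cdot\|^2$ is convex and $F(0)-\inf F\le1$, then $O(\varepsilon^{-4})$ unbiased subgradients of norm at most $1$ give an $\varepsilon$-stationary point with probability $2/3$. Each costs $k$ calls. From now on, assume $n\le\varepsilon^{-2}$.

### D.1 The outer loop

Suppose we can solve subproblem (1) to error $\varepsilon/12$ with probability $1/2$. This corresponds to error $\varepsilon^2/4$ for $\Phi=F+\|\cdot-\bar\theta\|^2$.

If $\bar\theta$ is not stationary, then $d=\|\bar\theta-\operatorname{prox}\bar\theta\|>\varepsilon$. Since $\Phi$ is $1$-strongly convex, $\Phi(\bar\theta)-\min\Phi\ge d^2/2$. Moving distance $\varepsilon$ toward the minimizer lowers $\Phi$ by at least $\varepsilon^2/2$. The solver therefore lowers $F$ by at least $\varepsilon^2/4$ with probability at least $1/2$.

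Starting from $0$, evaluate each candidate with $nk$ calls, and accept it only if it achieves this decrease. There are at most $4\varepsilon^{-2}$ acceptances. So in expectation at most $8\varepsilon^{-2}$ iterations start at non-stationary points.

Run $\lceil32\varepsilon^{-2}\rceil$ iterations and return the starting point of a uniformly random one. This succeeds with probability at least $3/4$. Stopping at twelve times the bound on the expected cost leaves success probability at least $2/3$.

It remains to solve (1). Set

$$\alpha=\varepsilon/720,\qquad\lambda=1+\log k,\qquad\kappa=\alpha/\lambda.$$

Let $\sigma(b)=\kappa\log\sum_je^{b_j/\kappa}$ and $f=\frac1n\sum_i\sigma\circ f_i$. The convex function $f$ exceeds the objective of (1) by between $0$ and $\alpha$. Let $v^*$ minimize $f$ over the unit ball.

### D.2 Analysis of Algorithm 1

Condition on the start of one round of step 2.

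**Sampling.** Put

$$\gamma(v)=\frac1n\sum_{i,j}p_{ij}g_{ij}(v),\qquad \psi(v)=\frac1n\sum_{i,j}p_{ij}f_{ij}(v)+\frac{\|v-z\|^2}{2\tau}.$$

Let $c_r(v)=\langle g_r,v\rangle+\|v-z\|^2/(2\tau)$. Then $v_{r+1}$ minimizes $\sum_{s\le r}s\,c_s$. Induction on $M$, followed by strong convexity, gives for every feasible $v$

$$\sum_rr\,c_r(v_{r+1})\le\sum_rr\,c_r(v_{M+1})\le\sum_rr\Big(c_r(v)-\frac{\|v-v_{M+1}\|^2}{2\tau}\Big).$$

All iterates lie within distance $\tau$ of $z$, where $c_r$ is $2$-Lipschitz. Also $\|v_{r+1}-v_r\|\le4\tau/(r+1)$. Replacing $v_{r+1}$ by $v_r$ on the left therefore costs at most $8\tau M$. Dividing by $\sum_r r$ and taking expectations, for any fixed $v$,

$$\mathbb E\Big[\langle\gamma(u),u-v\rangle+\frac{\|u-z\|^2}{2\tau}\Big]\le\frac{\|v-z\|^2-\mathbb E\|v-v_{M+1}\|^2}{2\tau}+\frac{16\tau}M.\tag{6}$$

For the minimizer $v^\circ$ of $\psi$, this implies

$$\mathbb E\psi(u)-\psi(v^\circ)+\frac{\mathbb E\|v^\circ-v_{M+1}\|^2}{2\tau}\le\frac{16\tau}M.\tag{7}$$

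Strong convexity of $\psi$ now gives $\mathbb E\|u-v_{M+1}\|^2\le64\tau^2/M$.

**Correcting.** Let $i$ be the audited example and $z^+$ the new iterate. Write $d=\|q-p_i\|_1$ and $e=\sum_j(q_j-p_{ij})g_{ij}(u)$, so that $\|e\|\le d$. Nonexpansiveness of $\Pi$ and Young's inequality give

$$\langle e,u-v^*\rangle\le\frac{\|v_{M+1}-v^*\|^2-\|z^+-v^*\|^2+\|u-v_{M+1}\|^2}{2\tau}+\tau d^2.$$

Add (6) with $v=v^*$. Since $i$ is independent of $u$ and each $f_{ij}$ is convex,

$$\mathbb E\langle q,f_i(u)-f_i(v^*)\rangle\le\frac{\|z-v^*\|^2-\mathbb E\|z^+-v^*\|^2}{2\tau}+\tau\,\mathbb Ed^2+\frac{48\tau}M.\tag{8}$$

**Auditing.** With $\operatorname{Ent}$ denoting Shannon entropy, every probability vector $q$ satisfies

$$\langle q,b\rangle+\kappa\operatorname{Ent}(q)=\sigma(b)-\kappa\operatorname{KL}(q\,\|\,\nabla\sigma(b)).$$

Apply this identity at $b=(1-\beta)f_i(w)+\beta f_i(u)$, at $b=f_i(w)$, and at $b=f_i(v^*)$. Convexity of the $f_{ij}$, monotonicity of $\sigma$, and Pinsker's inequality yield

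$$\sigma\big(f_i((1-\beta)w+\beta u)\big)\le(1-\beta)\Big[\sigma(f_i(w))-\frac{\kappa d^2}2\Big]+\beta\sigma(f_i(v^*))+\beta\langle q,f_i(u)-f_i(v^*)\rangle.\tag{9}$$

Insert (8) into (9). The terms in $d^2$ have a nonpositive sum, because $\beta\tau=\kappa/4\le(1-\beta)\kappa/2$.

**Combining stages.** Use $\beta_s=2/(s+3)$ in stage $s$. Let $\Delta_s=\mathbb Ef(w)-f(v^*)$ and $R_s=\mathbb E\|z-v^*\|^2$ at the end of that stage. Averaging over its $n$ rounds and using convexity,

$$\Delta_s\le(1-\beta_s)\Delta_{s-1}+\frac{2\beta_s^2}{\kappa n}(R_{s-1}-R_s)+\frac{12\kappa}M.$$

Initialize $z=0$, so that $R_0\le1$. Initialize $w$ by $n$ steps of averaged projected stochastic subgradient descent on $f$. This costs $nk$ calls and gives $\Delta_0\le1/\sqrt n$.

Since $(1-\beta_s)/\beta_s^2\le1/\beta_{s-1}^2$, dividing by $\beta_s^2$ and summing gives

$$\Delta_S\le\frac{9/\sqrt n+8/(\kappa n)}{S^2}+\frac{12\kappa S}M.$$

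Take $S=\lceil\sqrt{\lambda/n}/\alpha\rceil$ and $M=\lceil S/\lambda\rceil$. As $n\le\alpha^{-2}$, we get $\Delta_S\le29\alpha$. The expected error in (1) is thus at most $30\alpha=\varepsilon/24$, and Markov's inequality gives the required solver. Its number of calls is

$$O\big(Sn(M+k)\big)=O\big(\varepsilon^{-2}+k\sqrt{n\lambda}\,\varepsilon^{-1}\big).\tag{10}$$

### D.3 Very small training sets

We use the following consequence of [6, Proposition 1]. Let $f$ be convex and $1$-Lipschitz on the unit ball, and suppose that evaluating $f$ costs $A$. Suppose also that, for every center $z$ and all $\tau,\zeta>0$, one can minimize $f+\|\cdot-z\|^2/(2\tau)$ over the feasible points within distance $\kappa$ of $z$, with expected error $\zeta^2/(2\tau)$ and expected cost $O(A+\tau^2/\zeta^2)$. Then an $\alpha$-minimizer of $f$ can be found with probability $1/2$ at expected cost $\tilde O(A\kappa^{-2/3}+\alpha^{-2})$.

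We supply the local solver with $A=nk$, using the rejection sampling of [3]. First compute $p_i=\nabla\sigma(f_i(z))$ for all $i$. At a point $v$ within distance $\kappa$ of $z$, draw $i$ uniformly. Then draw $j\sim p_i$ repeatedly, accepting with probability

$$\exp\big((f_{ij}(v)-f_{ij}(z))/\kappa-1\big)\in[e^{-2},1].$$

The accepted $j$ has law $\nabla\sigma(f_i(v))$. So $g_{ij}(v)$ is an unbiased subgradient of $f$, obtained with $O(1)$ calls in expectation.

Run the sampling loop with these subgradients, projecting onto the smaller feasible set. The argument for (7) gives the required error with $M=\lceil32\tau^2/\zeta^2\rceil$. Subproblem (1) therefore has expected cost

$$\tilde O\big(\varepsilon^{-2}+kn\varepsilon^{-2/3}\big).\tag{11}$$

For $n\le\varepsilon^{-2}$, both (10) and (11) absorb the $nk$ calls used to check a candidate. Multiplying the smaller of them by the $O(\varepsilon^{-2})$ outer iterations completes the proof. ∎
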